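# Optimal summability of exact line search steps in Banach spaces of large dimension, and a characterization of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider steepest descent with exact line search for a $p$-uniformly convex functional whose derivative is uniformly continuous on bounded sets. An estimate of Gallego, Quintero and Riano shows that the step-sizes lie in $\ell^p$. We prove that the exponent $p$ cannot be lowered in any non-Hilbert space that carries such a functional and has infinite or sufficiently large dimension. In a Hilbert space, every exponent above $p-1$ works. If the derivative is $(q-1)$-Hölder on bounded sets, where $1<q\le 2\le p$ and $q<p$, the critical exponents for summability of order at least one become $\frac{p}{p-1}(\frac pq-1)$ and $\frac pq-1$. The gap between the two cases is an isometric phenomenon: it does not shrink as the norm approaches a Hilbert norm.

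**AMS subject classifications:** 90C25, 46C15, 46B20, 46N10

**Key words:** uniformly convex functional, steepest descent, exact line search, path length, characterization of inner product spaces

## 1. Introduction

Once a descent method is known to converge, it is natural to ask how far its iterates travel. For steepest descent in a Banach space, the direction depends on the norm and not only on the topology, so the answer may depend on the shape of the unit ball.

Gallego, Quintero and Riano [11] proved strong convergence of the method, with six step-size rules, for $p$-uniformly convex functionals whose derivative is uniformly continuous on bounded sets. Four of their rules impose a sufficient decrease, and a standard argument then gives a path of finite length (Remark 2). The other two amount to exact line search. For these, inequality (20) of [11] gives $\sum\|u_{k+1}-u_k\|^p<\infty$, from which the Cauchy property is inferred. That inference would need the exponent $1$, although the convergence theorems survive, because their proofs only require the steps to tend to zero. Our purpose is to find out how far the exponent $p$ can be lowered.

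In Euclidean and Hilbert spaces, finite length under Łojasiewicz inequalities and sufficient decrease is studied in [1, 3], and bounds for constant step-sizes are given in [12]. Exact line search converges linearly for strongly convex functions with Lipschitz gradient; see [7] for the sharp rate. Bolte and Pauwels [4] constructed a smooth convex function in the plane on which exact line search spirals without converging. Their function is not uniformly convex, but our examples share their idea of prescribing a polygonal spiral and interpolating.

Several Euclidean properties of gradient methods are known to fail for other norms, such as contraction of the flow [15, 16] and Fejér monotonicity [17]; see also [19]. These results do not concern the summability of the steps. We know of no earlier example of a path of infinite length under the hypotheses of [11].

Our results are summarized below. The space is assumed to carry at least one objective of the indicated class. The table lists exactly those $\beta\ge1$ for which $\sum\|u_{k+1}-u_k\|^\beta$ is finite for every objective and every run.

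| Derivative on bounded sets | Hilbert space, dimension $\ge2$ | Any other space, dimension $\ge N_0$ |
|---|---|---|
| uniformly continuous | $\beta>p-1$ | $\beta\ge p$ |
| $(q-1)$-Hölder, $1<q\le2$, $q<p$ | $\beta>\frac pq-1$ | $\beta>\frac p{p-1}\left(\frac pq-1\right)$ |

Here $N_0$ is an absolute constant, and infinite dimension is allowed. For instance, with a Lipschitz derivative, finite length is guaranteed exactly for $p<4$ in the Hilbert case, and exactly for $p<2+\sqrt2$ in the other case.

The main work is the last column, where the norm is given, may be arbitrarily close to a Hilbert norm, and need not be smooth or strictly convex. We show that every such space contains a closed polygon of a kind that no Hilbert space contains. We then make the method wind around shrinking copies of this polygon.

Section 2 recalls the algorithm. Section 3 states the assumptions and two auxiliary lemmas, which are proved in the Appendix. Section 4 constructs the polygons, and Section 5 proves the estimates and their optimality.

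## 2. Exact line search in Banach space

Let $E$ be a real reflexive Banach space with dual $E'$. We call $E$ a *Hilbert space* only if its given norm comes from an inner product. For nonzero $g\in E'$ and $x\in E$, put
$$R(g)=\{v\in E:\|v\|=1,\ \langle g,v\rangle=\|g\|\},\qquad J(x)=\{\varphi\in E':\|\varphi\|=1,\ \varphi(x)=\|x\|\}.$$

**Algorithm 1.** *Given $u_0\in E$, and while $f'(u_k)\ne0$:*

1. *choose $s_k\in-R(f'(u_k))$;*
2. *let $\alpha_k$ minimize $f(u_k+\alpha s_k)$ over $\alpha>0$;*
3. *set $u_{k+1}=u_k+\alpha_ks_k$.*

A sequence produced in this way is called a *run*. Note that $\alpha_k=\|u_{k+1}-u_k\|$. For strictly convex differentiable $f$, step 2 is equivalent to
$$\langle f'(u_{k+1}),s_k\rangle=0.\tag{1}$$
If $E$ is strictly convex, then $u_0$ determines the run. Our upper bounds are trivial for finite runs, so we consider only infinite ones.

We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the running indices and variables, and $A\asymp B$ if also $B\lesssim A$. Euclidean norms and inner products are written $|\cdot|$ and $(\cdot,\cdot)$.

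## 3. General assumptions

Throughout, $1\le q\le2\le p$ and $q<p$. The conjugate exponents are $p'$ and $q'$, with $1/q'=0$ if $q=1$.

**Assumption 1.** *The functional $f:E\to\mathbb R$ is Fréchet differentiable, and:*

1. *$\|w-v\|^p\lesssim\langle f'(w)-f'(v),w-v\rangle$ for all $v,w\in E$;*
2. *on each bounded set, $f'$ is uniformly continuous if $q=1$, and Hölder continuous with exponent $q-1$ if $q>1$.*

We denote the class of these functionals by $\mathcal F_{p,q}(E)$. Thus $\mathcal F_{p,1}(E)$ is the class studied in [11]. Each of its members has a unique minimizer $u$.

**Remark 1.** The class does not change under equivalent renorming, and it contains $\|\cdot\|^p$ if $E$ is a Hilbert space. A Banach space carrying such a functional is superreflexive [5], so nothing is lost by assuming reflexivity.

For a run, put
$$\Delta_k=f(u_k)-f(u),\qquad\delta_k=\Delta_k-\Delta_{k+1},\qquad\gamma_k=\|f'(u_k)\|.$$

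**Lemma 1.** *Under Assumption 1, every run satisfies*
$$\alpha_k^p\lesssim\delta_k,\qquad\|u_k-u\|^p\lesssim\Delta_k,\qquad\Delta_k^{1/p'}\lesssim\gamma_k\lesssim\delta_k^{1/q'}.$$

**Remark 2.** The Goldstein, Wolfe, strong Wolfe and Armijo rules give $\alpha_k\gamma_k\lesssim\delta_k$. The bound $\Delta_k^{1/p'}\lesssim\gamma_k$ does not depend on the rule. Hence $\alpha_k\lesssim\Delta_k^{1/p}-\Delta_{k+1}^{1/p}$ for these rules, and the length is finite. This is the argument of [1].

The next lemma produces objectives with prescribed derivatives.

**Lemma 2.** *Suppose that $\mathcal F_{p,q}(E)\ne\emptyset$. Let $u_k\in E$ and $g_k\in E'$ be null sequences, each spanning a finite-dimensional subspace, with the $u_k$ distinct and nonzero. Given $f_k\in\mathbb R$, put*
$$D_{jk}=f_j-f_k-\langle g_k,u_j-u_k\rangle,\qquad Q_{jk}=\|u_j-u_k\|^p+\|g_j-g_k\|^{q'},$$
*where the last term is omitted if $q=1$. If $Q_{jk}\lesssim D_{jk}$ for all $j,k$, then some $f\in\mathcal F_{p,q}(E)$ satisfies $f'(u_k)=g_k$ for all $k$.*

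Its proof adapts the convex envelope method of Azagra, Le Gruyer and Mudarra [2] so that it preserves $p$-uniform convexity. For strongly convex $C^{1,1}$ extensions, see [8].

## 4. Right-angled loops

**Definition 1.** *A* loop *in $E$ consists of points $z_i\in E$ and unit functionals $n_i\in E'$, indexed by $i\in\mathbb Z/m$ with $m\ge3$, such that the sides $d_i=z_{i+1}-z_i$ satisfy*
$$\langle n_i,d_i\rangle=-\|d_i\|,\qquad\langle n_{i+1},d_i\rangle=0,\tag{2}$$
*and*
$$\langle n_i,z_j-z_i\rangle<0\qquad(j\ne i-1,i).\tag{3}$$
*The loop is* tilted *if some $e\in\operatorname{span}\{d_i\}$ satisfies $\langle n_i,e\rangle>0$ for all $i$.*

Condition (2) mimics steps 1 and 2 of Algorithm 1, and (3) puts the vertices in convex position.

A square in a Hilbert space is a loop. No loop in a Hilbert space is tilted, because there $n_i=-d_i/\|d_i\|$ and $\sum d_i=0$. In $\ell^\infty_4$, on the other hand, the sides
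$$(-4,0,4,3),\quad(-4,-4,0,1),\quad(8,0,-8,0),\quad(0,4,4,-4)$$
and the four coordinate functionals form a tilted loop, with $e=3d_1+2d_3+2d_4=(4,8,4,1)$.

**Proposition 1.** *There is an absolute constant $N_0$ such that every non-Hilbert Banach space of dimension at least $N_0$ contains a tilted loop with ten vertices.*

We use four classical results.

- **Dvoretzky [9].** Given $n$ and $\varepsilon>0$, every normed space of sufficiently large dimension, depending only on $n$ and $\varepsilon$, has an $n$-dimensional subspace with a Euclidean norm such that $|x|\le\|x\|\le(1+\varepsilon)|x|$.
- **Kakutani [13].** A three-dimensional normed space is Euclidean if each of its planes is the range of a projection of norm one.
- **Ewald, Larman and Rogers [10].** The directions of the segments contained in the boundary of a convex body in $\mathbb R^n$ form a null set in the sphere.
- **Stiefel–Whitney classes [14].** Every continuous section of a direct sum of real line bundles over a closed manifold has a zero if the product of their first Stiefel–Whitney classes is nonzero.

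We also use the following observation, obtained by expanding a square.

$(*)$ If a functional $\varphi$ on a Euclidean space has Euclidean norm at most $1+2\varepsilon$, and $\varphi(x)\ge(1-\varepsilon)|x|$ with $x\neq0$, then the vector representing $\varphi$ is within $O(\sqrt\varepsilon)$ of $x/|x|$.

**Proof of Proposition 1.** Let $\varepsilon>0$ be a small absolute constant. All constants in the terms $O(\sqrt\varepsilon)$ are absolute. We first construct a pentagon with acute angles, and then insert a short side at each vertex to obtain (2).

*Step 1: an almost Euclidean subspace that is not Euclidean.* The parallelogram law fails in $E$, so $E$ has a non-Euclidean subspace of dimension four. It also has a $(1+\varepsilon)$-Euclidean subspace of dimension four. Join the two by a continuous path of four-dimensional subspaces. The Banach–Mazur distance to Euclidean space is continuous along this path. Hence there is a non-Euclidean subspace $V$ of dimension four on which
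$$|x|\le\|x\|\le(1+\varepsilon)|x|.$$

Some line of $V$ is not the kernel of a norm-one projection of $V$. Indeed, a projection preserves every subspace containing its kernel. So otherwise every line of every three-dimensional subspace $Y\subset V$ would be the kernel of a norm-one projection of $Y$. Kakutani's theorem, applied to $Y'$, would make every such $Y$ Euclidean, and hence $V$ as well.

By compactness, the lines that are kernels of norm-one projections form a closed set. By [10], we can therefore choose $e\in V$ with $|e|=1$ such that $\mathbb Re$ is not such a kernel and is not parallel to any segment in the unit sphere of $V$.

For $y$ in the Euclidean complement $e^\perp\cong\mathbb R^3$, let $h(y)$ be the unique minimizer of $t\mapsto\|y+te\|$. The function $h$ is continuous, odd and homogeneous. Since $|y+h(y)e|\le(1+\varepsilon)|y|$, we have $|h(y)|\le O(\sqrt\varepsilon)|y|$. Moreover, $h$ is not linear, since otherwise $y+te\mapsto y+h(y)e$ would be a norm-one projection with kernel $\mathbb Re$.

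*Step 2: an acute pentagon.* Let $\mathcal P$ be the set of tuples $(\zeta_i)_{i\in\mathbb Z/5}$ in $e^\perp$ such that
$$|\zeta_j-\zeta_i|<2,\qquad(\zeta_j-\zeta_i,\zeta_l-\zeta_i)>\tfrac15\qquad(j,l\ne i).$$
This set is open and invariant under orthogonal maps. It is nonempty: take an equilateral triangle of circumradius $1$ and the two points on its axis at heights $\pm\sqrt3/2$. All the inner products are then at least $1/4$. Acute configurations of this size go back to [6].

Put $\sigma_i=\zeta_{i+1}-\zeta_i$ and $\theta=\sum_ih(\sigma_i)$. Suppose that $\theta$ vanishes on $\mathcal P$. Then
$$h(\sigma_1+x)+h(\sigma_2+x')+h(\sigma_3-x-x')$$
is constant for small $x,x'$. Comparing with the cases $x=0$ and $x'=0$, we see that $x\mapsto h(\sigma_1+x)-h(\sigma_1)$ is additive near $0$. By continuity it is linear near $0$. By rotation and homogeneity, $h$ is then locally affine on the connected set $e^\perp\setminus\{0\}$. Hence $h$ is linear, a contradiction.

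Thus $\theta\ne0$ for some tuple. Replacing the tuple by its negative if necessary, we have $\theta>0$. The vectors
$$a_i=\sigma_i+\big(h(\sigma_i)-\theta/5\big)e$$
sum to zero and satisfy $\|a_i+\frac\theta5e\|<\|a_i\|$. Write $a_i=v_{i+1}-v_i$ with $|v_i-\zeta_i|=O(\sqrt\varepsilon)$. After a small perturbation of the $v_i$, which preserves these inequalities, the $v_i$ are affinely independent. The $a_i$ then span $V$.

Choose $\varphi_i\in J(a_i)$. The strict norm inequality gives $\varphi_i(e)<0$, and $(*)$ gives $\varphi_i(v_j-v_i)\ge\frac1{10}-O(\sqrt\varepsilon)$ for $j\ne i$. Therefore
$$\varphi_i(e)<0,\qquad\varphi_i(v_j-v_i)>0\quad(j\ne i).\tag{4}$$

*Step 3: five connecting sides.* Take a subspace of $\bigcap_i\ker\varphi_i$ that meets $V$ only at $0$ and has codimension at most $9$ in $E$. Apply Dvoretzky's theorem to it, with the norm $\operatorname{dist}(\cdot,V)$. If $N_0$ is large enough, we obtain a subspace $W$ of dimension $105$ with
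$$|y|\le\operatorname{dist}(y,V)\le(1+\varepsilon)|y|\qquad(y\in W).$$
Identify $W$ with the orthogonal sum of five copies of $\mathbb R^{21}$. For $\xi\in S^{20}$, let $o_i$ be the copy of $\xi$ in the $i$-th summand, and put $y_i=o_{i+1}-o_i$. Then
$$\sum_i y_i=0,\qquad|y_i|=\sqrt2,\qquad(y_i,o_j-o_i)\ge1\quad(j\ne i).\tag{5}$$
Let $K$ be the maximum of $\|y_i\|$ over all $i$ and $\xi$.

Let $\eta>0$. For $y\in W\setminus\{0\}$ and $w\in V$, define
$$X(y,w)=\operatorname*{argmin}_{x\in V}\Big\{\|y+x\|+\frac\eta2|x-w|^2\Big\}.$$
This proximal map is continuous, is nonexpansive in $w$ for $|\cdot|$, and satisfies $X(-y,-w)=-X(y,w)$. The optimality condition provides
$$\psi\in J(y+X(y,w))\quad\text{with}\quad\psi|_V=\eta\,\big(w-X(y,w),\,\cdot\,\big).\tag{6}$$

Let $w_1,\dots,w_5$ range over the sphere $\{w\in V:|w|=3K\}$, and put
$$S_i=X(y_i,w_i)+X(y_i,-w_i),\qquad x_i=\tfrac12\big(X(y_i,w_i)-X(y_i,-w_i)\big).$$
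Consider the following system on $S^{20}\times(S^3)^5$:
$$S_i=0,\qquad\varphi_{i+1}(x_i)=0,\qquad(w_i-x_i,a_i)=0\qquad(i\in\mathbb Z/5).\tag{7}$$
The twenty coordinates of the $S_i$ are odd in $\xi$ and even in every $w_j$. For each $i$, the other two functions are odd in $w_i$ and even in the remaining variables. So the left sides of (7) form a section of a sum of line bundles over $\mathbb{RP}^{20}\times(\mathbb{RP}^3)^5$. The product of the first Stiefel–Whitney classes is $t_0^{20}t_1^2\cdots t_5^2$, which is nonzero in the cohomology ring
$$\mathbb F_2[t_0,\dots,t_5]/(t_0^{21},t_1^4,\dots,t_5^4).$$
Hence (7) has a solution. Fix one.

We have $X(y_i,\pm w_i)=\pm x_i$, so $|x_i|\le3K$ by nonexpansiveness. By (6), there are functionals
$$\psi_i^\pm\in J(y_i\pm x_i),\qquad\psi_i^\pm|_V=\pm\eta\,(w_i-x_i,\cdot).$$
We claim that $x_i\ne w_i$. Otherwise $\psi_i^+$ vanishes on $V$, so $\|y_i+x_i\|=\psi_i^+(y_i)\le K$. This gives $|x_i|\le2K<|w_i|$, a contradiction.

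Move $e$ slightly within $V$, preserving (4), so that $(w_i-x_i,e)\ne0$ for all $i$. For each $i$, select the sign for which $\psi_i^\pm(e)<0$. With that sign, write $\psi_i=\psi_i^\pm$ and $b_i=y_i\pm x_i$. Then
$$\psi_i\in J(b_i),\quad\psi_i(e)<0,\quad\psi_i(a_i)=0,\quad\varphi_{i+1}(b_i)=0,\quad\|\psi_i|_V\|\le6K\eta.\tag{8}$$

A point of $V$ nearest to $y\in W$ has norm at most $2\|y\|$. Consequently,
$$\psi_i(y)\le\operatorname{dist}(y,V)+12K\eta\|y\|,\qquad\psi_i(y_i)\ge|y_i|-18K^2\eta.$$
For all sufficiently small $\eta$, we may thus apply $(*)$ to $\psi_i|_W$. By (5),
$$\psi_i(o_j-o_i)\ge\tfrac1{\sqrt2}-O(\sqrt\varepsilon)\ge\tfrac12\qquad(j\ne i).\tag{9}$$

*Step 4: closing the polygon.* The vector $\sum b_i$ lies in $V$ and is bounded independently of $\eta$. Since the $a_i$ span $V$, we can write $\sum b_i=-\sum\lambda_ia_i$ with coefficients bounded independently of $\eta$. For small $\rho>0$, consider the closed polygon with successive sides
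$$(1+\rho\lambda_1)a_1,\ \rho b_1,\ \dots,\ (1+\rho\lambda_5)a_5,\ \rho b_5,$$
starting at $v_1+\rho o_1$. Its vertices $A_1,B_1,\dots,A_5,B_5$ have the form
$$A_i=v_i+\rho o_i+O(\rho),\qquad B_i=v_{i+1}+\rho o_i+O(\rho).$$
The error terms lie in $V$, and their bounds do not depend on $\eta$.

Attach $-\varphi_i$ to $A_i$ and $-\psi_i$ to $B_i$. Then (2) follows from (8).

Since $\varphi_i$ vanishes on $W$, (4) gives $\varphi_i(z-A_i)>0$ for every vertex $z\ne B_{i-1},A_i$, provided $\rho$ is small. Fix such a $\rho$, independently of $\eta$. For every vertex $z\ne A_i,B_i$, (8) and (9) give
$$\psi_i(z-B_i)\ge\rho/2-C\eta,$$
with $C$ independent of $\eta$. Choosing $\eta$ small proves (3).

Finally, $e\in V$ lies in the span of the sides, and all ten functionals are positive at $e$. □

## 5. Optimal step-size estimates

We first turn a loop into a run. In the next lemma, $x$ counts the turns around the loop. The function $t(x)$ is the size of the loop, $r(x)$ measures its distance from the minimizer, and $G(x)$ is the size of the derivative. Tilting allows the loop to be much smaller than this distance.

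**Lemma 3.** *Suppose that $\mathcal F_{p,q}(E)\ne\emptyset$ and that $E$ contains a loop. Let each of $t,r,G$ have the form $x^{-a}(\log x)^{-b}$, with $a,b\ge0$ not both zero. Assume that, as $x\to\infty$:*

1. *$t^p\lesssim G|r'|$ and $r^{p-2}|r'|\lesssim|G'|$;*
2. *if $q>1$, then $G^{q'}\lesssim G|r'|$ and $G=r^\lambda$ for some $\lambda\ge q-1$;*
3. *either $t=r$, or the loop is tilted, $r/x=o(t)$, and $t\lesssim x^{-\varepsilon}r$ for some $\varepsilon>0$.*

*Then some $f\in\mathcal F_{p,q}(E)$ has a run with $\alpha_k\asymp t(k)$ as $k\to\infty$.*

**Proof.** Translate the loop so that $\sum z_i=0$. Then the $z_i$ lie in $V=\operatorname{span}\{d_i\}$, and summing (3) over $j$ gives $\langle n_i,z_i\rangle>0$.

If $t=r$, put $e=0$ and $e_i=z_i$. Otherwise, take $e$ from Definition 1 and put $e_i=e$. In both cases $c_i=\langle n_i,e_i\rangle>0$.

Choose linear functionals $\ell_0,\dots,\ell_{m-1}$ on $V$ such that $v=\sum\ell_i(v)d_i$ for all $v\in V$. For $0\le i\le m$, define
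$$Z_i(x)=r(x)e+t(x)z_i,\qquad\xi(x)=Z_0(x+1)-Z_0(x),$$
$$U_i(x)=Z_i(x)+\sum_{l<i}\ell_l(\xi(x))\,d_l.$$
Then $U_m(x)=U_0(x+1)$. Since $\xi=O(r/x)=o(t)$, we also have
$$U_{i+1}-U_i=\big(t+\ell_i(\xi)\big)d_i=(1+o(1))\,t\,d_i.\tag{10}$$
For large $x$, put
$$F(x)=\int_x^\infty G|r'|,\qquad\Gamma_i(x)=\frac{F'(x+i/m)}{\langle n_i,U_i'(x)\rangle}.$$

Let $\mathcal E$ stand for any scalar or vector function whose $j$-th derivative is $O(x^{-j-\epsilon})$ for all $j\ge0$ and some $\epsilon>0$. By hypothesis 3, $U_i=r(e_i+\mathcal E)$. Also $F'(x+i/m)=G(x)r'(x)(1+\mathcal E)$. The quotients $r/r'$ and $G/G'$ have the form $-x/(a+b/\log x)$, so their products with $\mathcal E'$ are again of type $\mathcal E$. It follows successively that
$$U_i'=r'(e_i+\mathcal E),\qquad\Gamma_i=G\,(c_i^{-1}+\mathcal E),\qquad\Gamma_i'=G'(c_i^{-1}+\mathcal E).\tag{11}$$

For $k=m\nu+i$, with $0\le i<m$ and $\nu$ sufficiently large, set
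$$u_k=U_i(\nu),\qquad f_k=F(k/m),\qquad g_k=\Gamma_i(\nu)\,n_i.$$
Then $u_k\ne0$, $u_k\to0$ and $g_k\to0$. By (10), (11) and hypotheses 1 and 2,
$$Q_{k,k+1}\lesssim G(\nu)|r'(\nu)|\asymp f_k-f_{k+1}.\tag{12}$$
We now verify that $Q_{jk}\lesssim D_{jk}$.

*Case 1: $j=my+i$ and $k=mx+i$.* Write $G=\chi\circ r$, where $\chi$ is increasing. The integrands below have constant sign, so (11) gives
$$D_{jk}=\int_x^y\big(\Gamma_i(v)-\Gamma_i(x)\big)\langle n_i,U_i'(v)\rangle\,dv\asymp\int_{r(x)}^{r(y)}\big(\chi(\rho)-\chi(r(x))\big)\,d\rho.\tag{13}$$
Hypothesis 1 gives $\chi'(\rho)\gtrsim\rho^{p-2}$, and hence $|\chi(\rho)-\chi(\tilde\rho)|\gtrsim|\rho-\tilde\rho|^{p-1}$. Therefore
$$D_{jk}\gtrsim|r(y)-r(x)|^p\gtrsim\|u_j-u_k\|^p.$$

If $q>1$, then $\chi$ is $(q-1)$-Hölder on $[0,1]$. Put $\gamma=|G(y)-G(x)|$. The last integrand in (13) has modulus at least $\gamma/2$ on an interval of length $\gtrsim\gamma^{1/(q-1)}$ ending at $r(y)$. So $D_{jk}\gtrsim\gamma^{q'}\gtrsim\|g_j-g_k\|^{q'}$.

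*Case 2: $j\not\equiv k\pmod m$.* Let $l$ be the first index after $j$ with $l\equiv k$. If $l=j+1$, then $\langle n_k,u_j-u_l\rangle=0$ by (2) and (10). Otherwise (3) and (10) give
$$\langle n_k,u_j-u_l\rangle=t(j/m)\big(\langle n_k,z_j-z_k\rangle+o(1)\big)<0.$$
In both situations, Case 1 and (12) yield
$$D_{jk}\ge D_{lk}+f_j-f_l\gtrsim Q_{lk}+\sum_{j\le n<l}Q_{n,n+1}\gtrsim Q_{jk},$$
where the last step uses $l-j<m$.

Both cases also show that $D_{jk}>0$ for $j\ne k$. Since $D_{jk}+D_{kj}=\langle g_j-g_k,u_j-u_k\rangle$, the points $u_k$ are distinct.

Lemma 2 now gives $f\in\mathcal F_{p,q}(E)$ with $f'(u_k)=g_k$. By (2), the direction $s_k=d_k/\|d_k\|$ belongs to $-R(g_k)$ and satisfies (1). By (10), after a shift of the index, $(u_k)$ is a run with $\alpha_k\asymp t(k)$. □

For the upper bounds, put
$$\kappa_H=\frac pq-1,\qquad\kappa_B=p'\Big(\frac pq-1\Big).$$
These numbers satisfy
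$$p-\kappa_H=1+\frac p{q'},\qquad p-\kappa_B=\frac{pp'}{q'}.\tag{14}$$

**Lemma 4.** *Let Assumption 1 hold. Suppose either that $q>1$ and $\kappa=\kappa_B$, or that $E$ is a Hilbert space and $\kappa=\kappa_H$. For a run and $j\ge0$, put*
$$I_j=\{k:2^{-j-1}\Delta_0<\Delta_k\le2^{-j}\Delta_0\},\qquad\tau_j=2^{-j/(p-\kappa)}.$$
*Then $\sum_{k\in I_j}\alpha_k^\beta\lesssim\tau_j^{\beta-\kappa}$ for $1\le\beta\le p$.*

**Proof.** Write $\tau=\tau_j$. Then $\Delta_k\asymp\tau^{p-\kappa}$ on $I_j$, and $\sum_{I_j}\delta_k\lesssim\tau^{p-\kappa}$. Fix $\vartheta\in(0,1]$, and call $k\in I_j$ *good* if $\delta_k\ge\vartheta\tau^p$ and *bad* otherwise. By Lemma 1,
$$\sum_{\rm good}\alpha_k^\beta\lesssim\sum_{\rm good}\delta_k^{\beta/p}\lesssim\tau^{\beta-p}\sum_{I_j}\delta_k\lesssim\tau^{\beta-\kappa}.\tag{15}$$

If $\kappa=\kappa_B$, then Lemma 1 and (14) give $\delta_k\gtrsim\Delta_k^{q'/p'}\asymp\tau^p$. So all indices are good when $\vartheta$ is small, and we are done.

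Now let $E$ be a Hilbert space and $\kappa=\kappa_H$. For bad $k$, Lemma 1 and (14) give
$$\alpha_k\le C\vartheta^{1/p}\tau,\qquad\Delta_k/\gamma_k\ge c\tau,$$
with $C,c>0$ independent of $\vartheta$. Choose $\vartheta$ so that $C\vartheta^{1/p}\le c$. By convexity,
$$\|u_{k+1}-u\|^2-\|u_k-u\|^2\le-2\alpha_k\Delta_k/\gamma_k+\alpha_k^2.$$
The right side is at most $-c\tau\alpha_k$ for bad $k$, and at most $\alpha_k^2$ for good $k$. Sum over the interval $I_j$, and use Lemma 1 and (15) with $\beta=2$. This gives
$$\tau\sum_{\rm bad}\alpha_k\lesssim\tau^{2-2\kappa/p}+\tau^{2-\kappa}\lesssim\tau^{2-\kappa}.$$
Since $\alpha_k\le c\tau$ for bad $k$, we obtain $\sum_{\rm bad}\alpha_k^\beta\lesssim\tau^{\beta-\kappa}$. □

Our first theorem concerns exactly the hypotheses of [11].

**Theorem 1.** *Let $p\ge2$ and $\mathcal F_{p,1}(E)\ne\emptyset$, and consider objectives in this class.*

1. *Every run satisfies $\sum\alpha_k^p<\infty$. If $E$ is not a Hilbert space and $\dim E\ge N_0$, then for every $\sigma>0$ some objective has a run with*
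$$\alpha_k\asymp\big(k(\log k)^{1+\sigma}\big)^{-1/p}.$$
*For this run, $\sum\alpha_k^\beta=\infty$ for every $\beta<p$.*
2. *If $E$ is a Hilbert space, every run satisfies $\sum\alpha_k^\beta<\infty$ for all $\beta>p-1$. If also $\dim E\ge2$, some objective has a run with*
$$\alpha_k\asymp(k\log k)^{-1/(p-1)}.$$
*For this run, $\sum\alpha_k^{p-1}=\infty$.*

**Proof.** 1. The upper bound follows from Lemma 1. For the example, take the tilted loop of Proposition 1 and
$$r=(\log x)^{-\sigma/p},\qquad G=r^{p-1},\qquad t=\big(x(\log x)^{1+\sigma}\big)^{-1/p}.$$
Then $G|r'|\asymp t^p$, $|G'|\asymp r^{p-2}|r'|$, $r/x=o(t)$ and $t\lesssim x^{-1/p}r$. So Lemma 3 applies.

2\. The upper bound follows by summing the estimate of Lemma 4 over $j$, with $\kappa_H=p-1$. For the example, take a square and
$$t=r=(x\log x)^{-1/(p-1)},\qquad G=1/\log x.$$
Then $G|r'|\asymp t^p$ and $r^{p-2}|r'|\asymp(x^2\log x)^{-1}\lesssim|G'|$. So Lemma 3 applies again. □

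**Theorem 2.** *Let $1<q\le2\le p$, $q<p$ and $\mathcal F_{p,q}(E)\ne\emptyset$. Put $\kappa=\kappa_H$ if $E$ is a Hilbert space, and $\kappa=\kappa_B$ otherwise.*

1. *For every $f\in\mathcal F_{p,q}(E)$ and every run, $\sum\alpha_k^\beta<\infty$ whenever $\beta\ge1$ and $\beta>\kappa$. Moreover, for $n\ge2$,*
$$\sum_{k<n}\alpha_k\lesssim\begin{cases}1,&\kappa<1,\\ \log n,&\kappa=1,\\ n^{1-1/\kappa},&\kappa>1.\end{cases}$$
2. *Suppose that $\dim E\ge2$ in the Hilbert case, and $\dim E\ge N_0$ otherwise. Then some $f\in\mathcal F_{p,q}(E)$ has a run with $\alpha_k\asymp k^{-1/\kappa}$. Hence the condition $\beta>\kappa$ and the three length bounds are optimal.*

**Proof.** 1. Summability follows from Lemma 4, and this includes the length bound for $\kappa<1$.

Let $\kappa\ge1$, and let $j_0$ be the first index with $\tau_{j_0}\le n^{-1/\kappa}$. The sets $I_j$ with $j<j_0$ contribute $\lesssim\sum_{j<j_0}\tau_j^{1-\kappa}$ to the length, which has the stated order. By Hölder's inequality and Lemma 1, the remaining indices $k<n$ contribute at most a constant times
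$$n^{1/p'}\tau_{j_0}^{(p-\kappa)/p}\le n^{1-1/\kappa}.$$

2\. Put $t=x^{-1/\kappa}$ and $G=t^{p/q'}$, so that $G^{q'}=t^p$.

In the Hilbert case, take a square and $r=t$. Then $G=r^\lambda$ with $\lambda=p/q'\in[q-1,p-1]$.

In the other case, take the tilted loop of Proposition 1 and $r=t^{p'/q'}$. Then $G=r^\lambda$ with $\lambda=p-1$. Since $q<p$, the quotient $t/r$ is a negative power of $x$, and $r/x=t^{p/q}=o(t)$.

In both cases (14) gives $G|r'|\asymp t^p$, and $\lambda\le p-1$ gives $r^{p-2}|r'|\lesssim|G'|$. Lemma 3 completes the proof. □

**Corollary 1.** *Let $\dim E\ge N_0$ and $\mathcal F_{p,q}(E)\ne\emptyset$, and consider all runs for objectives in this class.*

1. *If $q=1$, then $E$ is a Hilbert space if and only if every run satisfies $\sum\alpha_k^\beta<\infty$ for some $\beta<p$.*
2. *Suppose that $q=2$ and $2+\sqrt2\le p<4$, or that $p=2$ and $1<q\le\frac43$. Then $E$ is a Hilbert space if and only if every run has finite length.*

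**Proof.** The first statement follows from Theorem 1. In the second, $\kappa_H<1\le\kappa_B$, and Theorem 2 applies. □

**Remark 3.** Let $E=L^a(0,1)$ with $1<a<\infty$ and $a\ne2$. The natural exponents are $p=\max(a,2)$ and $q=\min(a,2)$, for which $\|\cdot\|^p\in\mathcal F_{p,q}(E)$; see [18]. By Theorem 2, all runs for this class have finite length if and only if $\frac43<a<2+\sqrt2$.

## 6. Conclusions

Under the hypotheses of [11], and in dimension at least $N_0$, the exponent $p$ for exact line search can be lowered precisely when the space is a Hilbert space. In particular, it cannot be lowered for any equivalent non-Hilbert norm on $\ell^2$.

We have not determined the least possible $N_0$, nor classified the non-Hilbert spaces of smaller dimension. When the norm is not strictly convex, our examples use one admissible selection from $R$, and we make no claim about other selections.

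## 7. Appendix

**Proof of Lemma 1.** Integrating item 1 of Assumption 1 gives, as in [11, (11)],
$$f(v)-f(w)-\langle f'(w),v-w\rangle\gtrsim\|v-w\|^p.$$
Taking $(v,w)=(u_k,u_{k+1})$ and using (1) gives the first estimate, which is [11, (20)]. Taking $(v,w)=(u_k,u)$ gives the second. Then $\Delta_k\le\gamma_k\|u_k-u\|\lesssim\gamma_k\Delta_k^{1/p}$, which is the lower bound for $\gamma_k$.

The iterates are bounded, so the $\gamma_k$ are bounded. This is the upper bound when $q=1$. If $q>1$, there is $L\ge\sup\gamma_k$ such that
$$f(u_k+\alpha s_k)\le f(u_k)-\alpha\gamma_k+L\alpha^q\qquad(0\le\alpha\le1).$$
The choice $\alpha=(\gamma_k/(2L))^{1/(q-1)}$ gives $\delta_k\gtrsim\gamma_k^{q'}$. □

**Proof of Lemma 2.** Suppose first that $E$ is finite-dimensional. Choose Euclidean coordinates in which $|u_k|<1$ for all $k$. Write
$$\partial_h\phi(x)=\phi(x+h)+\phi(x-h)-2\phi(x).$$

*Upper functions.* For $s>0$, put
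$$\omega_0(s)=\sup_{j,k}\Big(|g_j-g_k|-\frac{D_{jk}}{2s}\Big).$$
This function is nonnegative, bounded and nondecreasing. The map $u_k\mapsto g_k$, $0\mapsto0$ is continuous on a compact set, hence uniformly continuous. Since $|u_j-u_k|^p\lesssim D_{jk}$, it follows that $\omega_0(s)\to0$ as $s\to0$. If $q>1$, Young's inequality gives $\omega_0(s)\lesssim s^{q-1}$.

Choose a continuous, concave, nondecreasing $\omega\ge2\omega_0$ with $\omega(0)=0$. If $q>1$, take it to be a multiple of $s^{q-1}$. Then $\Omega(s)=\int_0^s\omega\ge s\omega_0(s)$, so
$$s|g_j-g_k|\le\tfrac12D_{jk}+\Omega(s).\tag{16}$$
Define
$$M_j(x)=f_j+\langle g_j,x-u_j\rangle+\Omega(|x-u_j|)+|x-u_j|^2,\qquad M=\inf_jM_j.$$
By concavity of $\omega$, the map $x\mapsto\omega(|x|)x/|x|$ has modulus of continuity $3\omega$. Hence $\partial_hM_j\le\Lambda(|h|)$ for all $j$, where $\Lambda(s)=Cs(\omega(s)+s)$.

*Lower functions.* Put $\mu(s)=\min(s^p,s^2)$. Let $\Theta(x)=\sum_i\theta(x_i)$, where $\theta(0)=\theta'(0)=0$ and $\theta''(s)=\min(|s|^{p-2},1)$. For scalar $h$,
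$$\partial_h\theta(s)=\int_{-|h|}^{|h|}(|h|-|v|)\,\theta''(s+v)\,dv.\tag{17}$$
The set where $|v|\le|h|/2$ and $|s+v|\ge|h|/4$ has measure at least $|h|/2$. It follows that $\partial_h\Theta\ge c\,\mu(|h|)$ for some $c>0$ and all vectors $h$. Also $\Theta(x)\lesssim\mu(|x|)$, so
$$\Theta(x-u_k)\lesssim|x-u_j|^2+|u_j-u_k|^p.$$
Put $m_k(x)=f_k+\langle g_k,x-u_k\rangle+\epsilon\,\Theta(x-u_k)$. For a sufficiently small $\epsilon>0$, (16) gives
$$M_j(x)-m_k(x)\ge\tfrac12D_{jk}+|x-u_j|^2-\epsilon\,\Theta(x-u_k)\ge0$$
for all $j,k,x$. In particular, $M$ is finite. Taking the infimum over $j$ in $M(x+h)+M(x-h)\le2M_j(x)+\Lambda(|h|)$ gives $\partial_hM\le\Lambda(|h|)$.

*The envelope.* Let $\mathcal C$ be the family of convex functions $\phi\le M$ such that $\partial_h\phi\ge\epsilon c\,\mu(|h|)$ for all $h$. It contains every $m_k$. Its pointwise supremum $\bar f$ also belongs to $\mathcal C$. For fixed $h$, the function
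$$x\mapsto\tfrac12\big(\bar f(x+h)+\bar f(x-h)-\Lambda(|h|)\big)$$
belongs to $\mathcal C$, so it is at most $\bar f$. Thus $\partial_h\bar f\le\Lambda(|h|)$.

By convexity, every subgradient $g$ of $\bar f$ at $x$ therefore satisfies
$$0\le\bar f(x+h)-\bar f(x)-\langle g,h\rangle\le\Lambda(|h|).$$
So $\bar f$ is differentiable. For $|h|=|y-x|$, we have
$$\langle\bar f'(y)-\bar f'(x),h\rangle\le\bar f(y+h)-\bar f(x)-\langle\bar f'(x),y+h-x\rangle\le\Lambda(2|h|).$$
This gives item 2 of Assumption 1. The inequalities $m_k\le\bar f\le M_k$ give $\bar f'(u_k)=g_k$.

Now put $f=\bar f+\Psi$, where $\Psi(x)=\sum_i(|x_i|-1)_+^p$. The function $\Psi$ is convex, vanishes on the unit ball, and has a derivative that is Lipschitz on bounded sets. The formula in (17) shows that $\partial_h\Psi\gtrsim|h|^p$ for large $|h|$. Hence, for all $x$ and $h$,
$$\langle f'(x+h)-f'(x-h),h\rangle\ge\partial_hf(x)\gtrsim|h|^p.$$
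This is item 1 of Assumption 1.

*General $E$.* Choose a closed subspace $W\subset\bigcap_k\ker g_k$, of finite codimension, that meets $\operatorname{span}\{u_k\}$ only at $0$. Let $P$ be the projection along $W$ onto a complement $V$ containing all the $u_k$. Let $\tilde f$ be the function constructed above on $V$, for the functionals $g_k|_V$. Take any $\phi\in\mathcal F_{p,q}(E)$, translated so that $\phi'(0)=0$. Then
$$f(x)=\tilde f(Px)+\phi(x-Px)$$
belongs to $\mathcal F_{p,q}(E)$, and $f'(u_k)=g_k\circ P=g_k$. □
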